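# $H_2$ performance loss in containment control of nearly homogeneous multi-agent systems: a square-root law

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper studies the $H_2$ performance that is lost in output containment control when the followers exchange estimates of the leaders' states but never their measurements. The cost is the squared $H_2$ norm of the Laplacian disagreement output, and the loss is measured against the best centralized controller. Under standard regularity assumptions, it is zero for identical followers. We consider connected undirected follower graphs of bounded degree, and followers whose input–output behavior and disturbance response lie within a small distance $\delta$ of one nominal model. We show that the loss is at most a constant times $\sum_k\delta^2/(\delta^2+\lambda_k^2)$, where $\lambda_k$ are the grounded Laplacian eigenvalues. Hence the relative loss is $O(\sqrt\delta)$, uniformly in the network size. For followers drawn independently from a nondegenerate smooth one-parameter family, the expected loss has the order of this sum on every such graph. For these families on large grids of dimension $\nu$, the worst-case and expected losses per follower are of order $\delta^{\nu/2}$ if $\nu\le3$, $\delta^2\ln(1/\delta)$ if $\nu=4$, and $\delta^2$ if $\nu\ge5$. For $\nu\le4$, we determine the leading constants.

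**Index Terms**—Containment control, decentralized control, $H_2$ optimal control, heterogeneity, multi-agent systems.

## I. Introduction

Containment control asks a group of followers to reach the convex hull of several leaders by communicating over a graph [1]. For heterogeneous followers, the usual solution combines a network of reference generators with one local output regulator per follower [2], [3]. An $H_2$ suboptimal design for this architecture was given in [4] for leaderless networks. Gao, Jiao, Li and Hirche [5] treated multiple leaders, for homogeneous and for heterogeneous followers, with the Laplacian disagreement of the outputs as performance output.

The cost in [5] couples the followers, yet under the heterogeneous protocol of [5] no follower ever learns of a disturbance acting on another. As we shall see, this costs nothing if the followers are identical. Real followers are only nearly identical, which raises a question between the two cases of [5]: *how much does this protocol lose if the followers differ by $\delta$?* On a fixed graph the loss is $O(\delta^2)$. The constant, however, can diverge as the network grows, so this does not even show that the relative loss is small in large networks.

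The optimality of non-communicating controllers has been investigated for other costs. If deviations from the population average are penalized, such controllers are asymptotically optimal for identical agents [6] and, under a diagonal dominance constraint, for nonidentical agents [7]. Conditions for an optimal regulator to be exactly decentralized are derived in [8], where their robustness is left for future work.

Meanwhile, it is shown in [9] that controllers with a finite communication range approach the centralized optimum exponentially fast in that range; see also [10], [11]. The constants in [9] depend on a positive lower bound for the input weight. In the problem of [5], that weight is the squared grounded Laplacian, which has no size-independent positive lower bound. Dimension-dependent scaling laws for identical agents on lattices are established in [12], and [13] shows that small mistuning of the feedback gains can strongly affect the stability margin of a platoon. To our knowledge, the dependence of the loss on the heterogeneity has not been determined before.

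### A. Contribution and Structure

We answer the above question for regular followers on connected undirected graphs of bounded degree. The contributions are the following.

1. For followers that are $\delta$-close to a nominal model, we bound the loss by a constant times $\Phi(\delta)=\sum_k\delta^2/(\delta^2+\lambda_k^2)$. The relative loss is then $O(\sqrt\delta)$, with a constant depending only on the degree bound and the dimensions of the nominal model. The followers may have arbitrary state dimensions.
2. For independent random followers from a nondegenerate smooth one-parameter family and small $\delta$, we prove that the expected loss is of order $\Phi(\delta)$ on every such graph. In contrast to [7], the loss per follower does not vanish as the network grows.
3. For these families on grids of dimension at most four, we compute the leading constants of the worst-case and expected losses, in the limit of first large size and then small $\delta$. Chains attain the order $\sqrt\delta$.

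Section II collects preliminaries. Section III treats general graphs, and Section IV treats grids. Section V gives an exactly solvable example, and Section VI concludes the paper.

## II. Preliminaries

### A. Notation and Graph Theory

All Hilbert spaces are real. The spaces $H_2$ and $H_\infty$ are the Hardy spaces of transfer matrices of real systems, and $U^\sim(s)=U(-s)^\top$. An element of $H_\infty$ is identified with its multiplication operator on $H_2$, and $^*$ denotes the operator adjoint. We write $\|\cdot\|$ for Hilbert space and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $e_i$ for the standard basis vectors. An $M\times M$ matrix acts on $\mathcal H^M=\mathbb R^M\otimes\mathcal H$ through its Kronecker product with the identity.

Throughout, $f(x)=x/(1+x)$. The following facts are standard; see, e.g., [14].

**Lemma 1.** *Let $A,B\ge0$ be bounded operators.*

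1. *If $A\le B$, then $f(A)\le f(B)$.*
2. *If $A_{\mathcal M}$ is the compression of $A$ to a closed subspace $\mathcal M$, then $\langle y,f(A)y\rangle\le\langle y,f(A_{\mathcal M})y\rangle$ for $y\in\mathcal M$.*
3. *In finite dimensions, $\operatorname{tr}f(A+B)\le\operatorname{tr}f(A)+\operatorname{tr}f(B)$, and $\operatorname{tr}f(Y^*AY)\le\operatorname{tr}f(\|Y\|^2A)$ for every linear map $Y$.*

*Proof.* Parts 1 and 2 follow from $\langle y,f(A)y\rangle=\min_x\{\langle x,Ax\rangle+\|y-x\|^2\}$. For part 3, use $\operatorname{tr}A(I+A+B)^{-1}\le\operatorname{tr}A(I+A)^{-1}$ and its analogue for $B$. Finally, $Y^*AY$ has the same nonzero eigenvalues as $A^{1/2}YY^*A^{1/2}\le\|Y\|^2A$. ∎

The graph has a follower set $\mathcal F=\{1,\dots,M\}$ with $M\ge2$, a leader set $\mathcal L$, and adjacency coefficients $a_{ij}\in\{0,1\}$.

**Assumption 1.** The follower graph is simple, undirected and connected. Leaders have no incoming edges, and some follower has a leader as a neighbor. Each follower has at most $\kappa$ neighbors, leaders included.

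Let $L$ be the follower block of the Laplacian, denoted by $L_1$ in [5]. Its eigenvalues satisfy $0<\lambda_1\le\dots\le\lambda_M$ and $1\le\lambda_M\le2\kappa$. Put $W=L^2$ and

$$\Phi(\delta)=\operatorname{tr}f(\delta^2W^{-1})=\sum_{k=1}^M\frac{\delta^2}{\delta^2+\lambda_k^2}.$$

**Lemma 2.** *Under Assumption 1,*

$$\Phi(b\delta)\le b^2\Phi(\delta)\quad(b\ge1),\qquad M\delta^2\le(1+4\kappa^2)\Phi(\delta)\quad(0<\delta\le1),\tag{1}$$

$$\Phi(\delta)\le\frac{\pi}{2\sqrt2}M\sqrt\delta\quad(\delta>0).\tag{2}$$

*Proof.* The bounds (1) hold term by term. For (2) we use a classical comparison with a path; cf. [15]. Merge the leaders into a root with value zero. Choose a spanning tree and a closed walk from the root that traverses each tree edge twice.

For $x\in\mathbb R^M$, let $\tilde x\in\mathbb R^{2M-1}$ list the values at the interior steps of the walk. Then $\|\tilde x\|\ge\|x\|$ and $\tilde x^\top\tilde L\tilde x\le2x^\top Lx$, where $\tilde L=\operatorname{tridiag}(-1,2,-1)$. The Courant–Fischer theorem gives

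$$\lambda_k\ge2\sin^2\frac{k\pi}{4M}\ge\frac{k^2}{M^2}.$$

Hence $\Phi(\delta)\le M\int_0^\infty\delta^2(\delta^2+x^4)^{-1}dx$, which is (2). ∎

### B. $H_2$ Optimal Control by Dynamic Output Feedback for Linear Systems

Consider a system

$$\dot x=Ax+Bu+Ed,\qquad y=C_1x+D_1d,\qquad z=C_2x+D_2u.\tag{3}$$

We call it *regular* if:

- $(A,B)$ is stabilizable and $(C_1,A)$ is detectable;
- $D_1E^\top=0$, $D_2^\top C_2=0$, $D_1D_1^\top=I$ and $D_2^\top D_2=I$;
- every eigenvalue of $A$ on the imaginary axis is observable from $C_2$ and controllable from $E$.

The Riccati equations

$$A^\top P+PA-PBB^\top P+C_2^\top C_2=0,\qquad AQ+QA^\top-QC_1^\top C_1Q+EE^\top=0$$

then have stabilizing solutions. With the *Riccati gains* $F=-B^\top P$ and $G=-QC_1^\top$, put $A_F=A+BF$, $C_F=C_2+D_2F$, $A_G=A+GC_1$, $E_G=E+GD_1$, and

$$\begin{aligned}U&=C_F(sI-A_F)^{-1}B+D_2,&H&=-C_F(sI-A_F)^{-1}G,\\ V&=C_1(sI-A_G)^{-1}E_G+D_1,&Z&=C_2(sI-A_G)^{-1}E_G.\end{aligned}$$

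**Lemma 3** ([16], [17, Chs. 12 and 14]). *For a regular system, the closed-loop transfer matrices from $d$ to $z$ obtained with internally stabilizing proper rational controllers are exactly*

$$Z+(H+UY)V,\qquad Y\in H_\infty\text{ rational}.$$

*Such a matrix belongs to $H_2$ if and only if $Y$ does. The observer-based controller with the Riccati gains corresponds to $Y=0$. Moreover, $U^\sim U=I$, $VV^\sim=I$, and both $U^\sim H$ and $ZV^\sim$ are orthogonal to $H_2$. Finally, $\|H\|^2=\operatorname{tr}(G^\top PG)$ and $\|Z\|^2=\operatorname{tr}(C_2QC_2^\top)$.*

The range of $U$ consists of the outputs that the system can produce from rest with square-integrable state and input. The function $H$ is its optimally controlled response to an innovation, and is orthogonal to that range.

## III. $H_2$ Performance Loss on General Graphs

We first define the loss and then bound it from above and from below.

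### A. Problem Formulation

The leaders satisfy $\dot x_j=Sx_j$, $z_j=Rx_j$, $j\in\mathcal L$. Follower $i$ is a system $\Sigma_i$ of the form (3), and all its data carry the index $i$. Each follower has $m$ inputs, $r$ measured outputs and $p$ controlled outputs. Its state and disturbance dimensions are arbitrary.

**Assumption 2.** The followers are regular, the eigenvalues of $S$ lie on the imaginary axis, and there are matrices $\Pi_i,\Gamma_i$ with $A_i\Pi_i+B_i\Gamma_i=\Pi_iS$ and $C_{2i}\Pi_i+D_{2i}\Gamma_i=R$.

The protocol used in [5], following [3], is

$$\begin{aligned}\dot w_i&=A_iw_i+B_iu_i+G_i(C_{1i}w_i-y_i),\\ \dot v_i&=Sv_i+\sum_{j\in\mathcal F}a_{ij}(v_j-v_i)+\sum_{j\in\mathcal L}a_{ij}(x_j-v_i),\\ u_i&=F_i(w_i-\Pi_iv_i)+\Gamma_iv_i.\end{aligned}\tag{4}$$

It achieves output containment whenever all $A_i+B_iF_i$ and $A_i+G_iC_{1i}$ are Hurwitz [5, Thm. 3]. The cost $J$ is the squared $H_2$ norm from the stacked disturbance to the performance output

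$$\epsilon_i=\sum_{j\in\mathcal F\cup\mathcal L}a_{ij}(z_i-z_j),\qquad i\in\mathcal F.$$

Let $J_{\rm loc}$ be the infimum of $J$ over these gains.

For comparison, keep the equations for $v_i$ and apply, in stacked notation,

$$u=\Gamma v+\mathcal K(y-C_1\Pi v),\tag{5}$$

where $\mathcal K$ is any proper rational controller that internally stabilizes the stacked followers. In the variables $x-\Pi v$ and $u-\Gamma v$, this is a stable loop with an exponentially decaying extra input, so containment is again achieved. Let $J_{\rm cen}$ be the infimum of $J$ over all such $\mathcal K$. The *loss* of (4) is

$$\mathcal E=J_{\rm loc}-J_{\rm cen}.$$

Write $\mathcal U=H_2^{m\times r}$, $\mathcal H=H_2^{p\times r}$ and $\mathcal V_i=U_i\mathcal U$. Fix a regular nominal system $\Sigma_0$ with $n\ge1$ states and the same $m,r,p$.

**Definition 1.** Follower $i$ is *$\delta$-close* to $\Sigma_0$ if there is $\Delta_i\in H_\infty$ such that

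$$\mathcal V_i=(U_0+\Delta_i)\mathcal U,\qquad\|\Delta_i\|_\infty\le\delta,\qquad\|H_i-H_0\|\le\delta\|H_0\|.$$

The first two conditions hold, for instance, if $\|U_i-U_0\|_\infty\le\delta$. For systems detectable from $z$, they describe normalized coprime factor uncertainty, which underlies the gap metric [18].

**Problem 1.** Determine the order of $\mathcal E$ for $\delta$-close followers, with constants independent of the number of followers.

### B. Performance Analysis

We begin with a direct consequence of Lemma 3.

**Theorem 1.** *Under Assumptions 1 and 2, the Riccati gains are optimal in (4), and*

$$J_{\rm loc}=\sum_iW_{ii}\big(\|Z_i\|^2+\|H_i\|^2\big),\qquad\mathcal E=\sum_i\|\mathcal P(Le_i\otimes H_i)\|^2,\tag{6}$$

*where $\mathcal P$ is the orthogonal projection of $\mathcal H^M$ onto $L(\mathcal V_1\times\dots\times\mathcal V_M)$. In particular, $\mathcal E=0$ for identical followers.*

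*Proof.* The disturbances do not affect $v$ or the leaders, so we may set these to zero. Apply Lemma 3 to the stacked followers, for which $U,V,H,Z$ are block diagonal. Since $VV^\sim=I$ and $LZV^\sim$ is orthogonal to $H_2$,

$$J=\|LZ\|^2+\|L(H+UY)\|^2.$$

The protocol (4) gives a block diagonal $Y$, for which

$$J=\sum_iW_{ii}\big(\|Z_i\|^2+\|H_i\|^2+\|Y_{ii}\|^2\big).$$

This is minimal at $Y=0$.

Under (5), $Y$ is unrestricted, and rational functions are dense in $H_2$. The infimal squared norm of the $i$th block column of $L(H+UY)$ is therefore $\|(I-\mathcal P)(Le_i\otimes H_i)\|^2$. This proves (6). For identical followers, the range of $\mathcal P$ is $\mathcal V_1^M$, and $H_i\perp\mathcal V_1$. ∎

Now let the followers be $\delta$-close to $\Sigma_0$ with $\delta\le1/2$. Let $\mathcal Q=I-U_0U_0^*$ be the projection onto $\mathcal N=\mathcal V_0^\perp$, and define

$$X_i=\mathcal Q\Delta_i(I+U_0^*\Delta_i)^{-1}:\mathcal U\to\mathcal H.$$

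Then $\|X_i\|\le2\delta$ and $U_0^*X_i=0$. Also, $U_0+X_i=(U_0+\Delta_i)(I+U_0^*\Delta_i)^{-1}$ has range $\mathcal V_i$. Put

$$\mathbf X=\operatorname{diag}(X_i),\qquad T=W+\mathbf X^*W\mathbf X,\qquad\Omega=L\mathbf XW^{-1}\mathbf X^*L.$$

For an operator $A$ on $\mathcal M^M$, where $\mathcal M\subset\mathcal H$ is a subspace containing $H_0$, write

$$\operatorname{tr}_0A=\sum_i\langle Le_i\otimes H_0,A(Le_i\otimes H_0)\rangle.$$

If $\mathcal M$ is finite dimensional and $A\ge0$, then

$$\operatorname{tr}_0A\le\lambda_M^2\|H_0\|^2\operatorname{tr}A.\tag{7}$$

**Lemma 4.** *Let $\rho_i\in\mathcal U^M$ have components $\rho_{ij}=W_{ij}(X_j-X_i)^*H_i$. Then*

$$\mathcal E=\sum_i\langle\rho_i,T^{-1}\rho_i\rangle.\tag{8}$$

*Moreover,*

$$\mathcal E_0:=\sum_i\|T^{-1/2}\mathbf X^*(We_i\otimes H_0)\|^2=\operatorname{tr}_0f(\Omega),\tag{9}$$

$$\big|\sqrt{\mathcal E}-\sqrt{\mathcal E_0}\big|\le\lambda_M\|H_0\|\sqrt M\,\delta.\tag{10}$$

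*Proof.* The operator $\mathbf A=L(I\otimes U_0+\mathbf X)$ has the same range as $\mathcal P$, and $\mathbf A^*\mathbf A=T$. Hence $\|\mathcal Py\|=\|T^{-1/2}\mathbf A^*y\|$. Since $(U_0+X_i)^*H_i=0$, we have $\mathbf A^*(Le_i\otimes H_i)=\rho_i$, which gives (8).

Likewise, $U_0^*H_0=0$ gives $\mathcal E_0=\sum_i\|\mathcal P(Le_i\otimes H_0)\|^2$. Thus (10) follows from (6) and the triangle inequality. Finally, with $K=L\mathbf XL^{-1}$ we have $T=L(I+K^*K)L$ and $KK^*=\Omega$. Therefore

$$L\mathbf XT^{-1}\mathbf X^*L=K(I+K^*K)^{-1}K^*=f(\Omega),$$

which proves (9). ∎

On $\mathcal U^M$, every eigenvalue of $W$ has infinite multiplicity, so the small eigenvalues cannot simply be counted. We overcome this by using that the adjoint of a causal time-invariant system creates no new poles.

Let $\chi$ be the characteristic polynomial of the matrix $A_F$ of $\Sigma_0$. Let $\mathcal R_k$ denote the strictly proper matrices whose entries are polynomials divided by $\chi^k$, in $\mathcal U$ or in $\mathcal H$ according to context. In $\mathcal U$, this space has dimension $kmnr$. Note that $H_0\in\mathcal N\cap\mathcal R_1$.

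**Lemma 5.** *The spaces $\mathcal R_k$ increase and have dense union. Furthermore, $U_0\mathcal R_k\subset\mathcal R_{k+1}$, and $\Delta^*\mathcal R_k\subset\mathcal R_k$ for every $\Delta\in H_\infty^{p\times m}$. For $h\in\mathcal N\cap\mathcal R_l$,*

$$X_i^*h=\sum_{k\ge1}(-\Delta_i^*U_0)^{k-1}\Delta_i^*h,\tag{11}$$

*where the $k$th term lies in $\mathcal R_{kl}$ and has norm at most $\delta^k\|h\|$.*

*Proof.* Let $b(s)=\chi(-s)/\chi(s)$. By the standard description of finite-dimensional model spaces [19], $\mathcal R_k$ is the orthogonal complement of $b^kH_2$. The spaces $b^kH_2$ have trivial intersection and are preserved by $\Delta$. This gives the density and the invariance under $\Delta^*$. The inclusion for $U_0$ holds because $\chi U_0$ is polynomial and $U_0$ is proper.

Equation (11) is the Neumann series for $(I+\Delta_i^*U_0)^{-1}\Delta_i^*h$. Its $k$th term lies in $\mathcal R_{l+k-1}\subset\mathcal R_{kl}$. ∎

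Below, $c_\kappa$ denotes constants that depend only on $\kappa$.

**Lemma 6.** *Let $\mathcal M\subset\mathcal H$ be finite dimensional, $l\ge1$, $\eta>0$ and $0<\delta\le1/2$. Let $Y_i=\sum_{k\ge1}Y_{ik}$, where $Y_{ik}:\mathcal M\to\mathcal R_{kl}\subset\mathcal U$ and $\|Y_{ik}\|\le\min\{\eta,\delta^k\}$. Then $\mathbf Y=\operatorname{diag}(Y_i)$ satisfies*

$$\operatorname{tr}f(L\mathbf Y^*W^{-1}\mathbf YL)\le c_\kappa\,lmnr\,\big(\Phi(\eta)+M\delta^2\big).$$

*Proof.* Put $\mathbf Y_k=\operatorname{diag}_i(Y_{ik})$. By the Cauchy–Schwarz inequality,

$$L\mathbf Y^*W^{-1}\mathbf YL\le\sum_{k\ge1}2^kL\mathbf Y_k^*W^{-1}\mathbf Y_kL.$$

The range of $\mathbf Y_kL$ lies in $\mathcal R_{kl}^M$, on which $W^{-1}$ acts as $W^{-1}\otimes I_{klmnr}$. By Lemma 1, the trace is therefore at most

$$lmnr\sum_{k\ge1}k\,\Phi\big(2^{k/2}\lambda_M\min\{\eta,\delta^k\}\big).$$

For $k\le3$, (1) bounds the value of $\Phi$ by $8\lambda_M^2\Phi(\eta)$. For $k\ge4$, (2) and $\delta\le1/2$ bound it by

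$$c_\kappa M(\sqrt2\delta)^{k/2}\le2c_\kappa M\delta^2\,2^{-(k-4)/4}.$$

Summing over $k$ gives the claim. ∎

We can now state the upper bound.

**Theorem 2.** *Let Assumptions 1 and 2 hold, and let all followers be $\delta$-close to $\Sigma_0$, with $0<\delta\le1/2$. Then*

$$\mathcal E\le c_\kappa\,mnr\,\|H_0\|^2\,\Phi(\delta)\qquad\text{and}\qquad\mathcal E\le c_\kappa\,mnr\,\sqrt\delta\;J_{\rm loc}.$$

*Proof.* Let $\mathcal M=\operatorname{span}\{H_0\}$ and $Y_i=X_i^*|_{\mathcal M}$. The compression of $\Omega$ to $\mathcal M^M$ is $L\mathbf Y^*W^{-1}\mathbf YL$. By (9), Lemma 1 and (7),

$$\mathcal E_0\le\lambda_M^2\|H_0\|^2\operatorname{tr}f(L\mathbf Y^*W^{-1}\mathbf YL).$$

By Lemma 5, we may apply Lemma 6 with $l=1$ and $\eta=\delta$. Together with (10) and (1), this gives the first bound. The second follows from (2), because $J_{\rm loc}\ge\sum_i\|H_i\|^2\ge M\|H_0\|^2/4$. ∎

To show that $\Phi$ is the correct quantity on every graph, we consider followers that differ in one parameter.

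**Definition 2.** A *smooth family* consists of systems $\Sigma(\theta)$, defined for $\theta$ near zero, that satisfy Assumption 2 and whose matrices are $C^2$ in $\theta$. We put $\Sigma_0=\Sigma(0)$ and $X'=\mathcal QU'$, where $U'=\partial_\theta U|_{\theta=0}$. The family is *nondegenerate* if $X'^*H_0\ne0$, that is, if the stable part of $U'^\sim H_0$ is nonzero.

Let the followers be $\Sigma_i=\Sigma(\delta\xi_i)$, with $\xi_i\in[-1,1]$, for a nondegenerate smooth family. Stabilizing Riccati solutions are $C^2$ in $\theta$ by the implicit function theorem. Hence, for small $\delta$, the followers are $O(\delta)$-close to $\Sigma_0$ with $\Delta_i=U_i-U_0$, and

$$\Delta_i=\delta\xi_iU'+O(\delta^2),\qquad X_i=\delta\xi_iX'+O(\delta^2),\qquad H_i=H_0+O(\delta).\tag{12}$$

The implied constants depend only on the family. From now on, $c$ denotes constants independent of $\delta$, of $\xi$ and, for given $\kappa$, of the graph.

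**Theorem 3.** *Fix a nondegenerate smooth family. Let $\xi_1,\dots,\xi_M$ be independent and identically distributed in $[-1,1]$, with variance $\sigma^2>0$. There are $c_1,c_2,\delta_0>0$, depending only on the family, $\sigma$ and $\kappa$, such that*

$$c_1\Phi(\delta)\le\mathbb E\,\mathcal E\le\max_{\xi\in[-1,1]^M}\mathcal E\le c_2\Phi(\delta)$$

*for all $0<\delta\le\delta_0$ and all graphs satisfying Assumption 1.*

*Proof.* The upper bound follows from Theorem 2 and (1). For the lower bound, (12) gives $T\le W+c\delta^2I$ for some $c\ge1$. With $N=(W+c\delta^2I)^{-1}$, equation (8) yields $\mathcal E\ge\sum_i\langle\rho_i,N\rho_i\rangle$.

Condition on $\xi_i$. Then $\rho_{ii}=0$, and the components $\rho_{ij}$, $j\ne i$, are independent. By (12), $\rho_{ij}$ differs from its conditional mean by

$$W_{ij}\big[\delta(\xi_j-\mathbb E\xi_j)X'^*H_0+O(\delta^2)\big].$$

Dropping the nonnegative contribution of the conditional mean, we obtain for small $\delta$

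$$\mathbb E\,\mathcal E\ge\tfrac12\sigma^2\delta^2\|X'^*H_0\|^2\sum_jN_{jj}\sum_{i\ne j}W_{ij}^2.$$

Each follower $j$ has a neighboring follower $i$. These two have fewer than $L_{ii}$ common follower neighbors, so $W_{ij}\le-L_{jj}\le-1$. The double sum is thus at least $\operatorname{tr}N\ge\Phi(\delta)/(c\delta^2)$. ∎

**Remark 1.** On a chain with a leader at each end, $\lambda_k$ is of order $(k/M)^2$. In the setting of Theorem 3, the loss per follower is then of order $\min\{M^3\delta^2,\sqrt\delta\}$. The quadratic regime ends at about $\delta^{-1/2}$ followers, and the exponent $1/2$ in Theorem 2 cannot be improved.

**Remark 2.** The bounds can be interpreted as follows. A slightly different neighbor can imitate a component of the response $H_i$, but only by making a motion about $1/\delta$ times larger. If many followers share this motion along an eigenvector with $\lambda_k\lesssim\delta$, it causes little disagreement. The function $\Phi(\delta)$ is a smoothed count of these eigenvectors.

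## IV. $H_2$ Performance Loss on Chains and Grids

We next sharpen Theorem 3 to an asymptotic equality on grids.

### A. Problem Formulation

Place the followers on $\{1,\dots,\ell\}^\nu$ with nearest-neighbor edges, so that $M=\ell^\nu$. Assign one leader to each of the $2\nu$ faces, and connect it to all followers on that face. Then $L$ is the Dirichlet Laplacian of the grid, $L_{ii}=2\nu$, and $\lambda_M<4\nu$. Outside a boundary layer of $o(M)$ followers, the diagonal entries of $L^2$ and $L^4$ equal

$$q_2=4\nu^2+2\nu,\qquad q_4=16\nu^4+48\nu^3+12\nu^2-6\nu.$$

With $\lambda(\omega)=\sum_{j=1}^\nu(2-2\cos\omega_j)$, Riemann sums give

$$\lim_{\ell\to\infty}\frac{\Phi(\delta)}M=\frac1{(2\pi)^\nu}\int_{[-\pi,\pi]^\nu}\frac{\delta^2\,d\omega}{\delta^2+\lambda(\omega)^2}.$$

Here $\lambda(\omega)\sim|\omega|^2$ at the origin, which is its only zero. For $\nu\ge5$, the integral is of order $\delta^2$, and by Theorem 3 so is the loss per follower. For $\nu=1,2,3,4$, polar coordinates show that as $\delta\to0$ the limit is asymptotic to

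$$\varphi(\delta)=\frac{\delta^{1/2}}{2\sqrt2},\qquad\frac\delta8,\qquad\frac{\delta^{3/2}}{4\sqrt2\,\pi},\qquad\frac{\delta^2\ln(1/\delta)}{16\pi^2},$$

respectively.

**Definition 3.** Let $\nu\le4$. For a quantity $g$ depending on $\ell$ and $\delta$, we write $g\simeq\alpha M\varphi(\delta)$ if

$$\lim_{\delta\to0}\limsup_{\ell\to\infty}\left|\frac g{M\varphi(\delta)}-\alpha\right|=0.$$

If $\alpha=0$, we call $g$ *negligible*.

For every $b>0$, we have $\varphi(b\delta)/\varphi(\delta)\to b^{\nu/2}$ and $\Phi(b\delta)\simeq b^{\nu/2}M\varphi(\delta)$. Both $M\delta^2$ and $\Phi(b\delta^{3/2})$ are negligible.

**Problem 2.** For followers $\Sigma(\delta\xi_i)$ and $\nu\le4$, determine $\alpha$ for the worst-case loss and for the expected loss.

### B. Performance Analysis

We first solve an auxiliary problem that involves no agent dynamics. Let $\Xi=\operatorname{diag}(\xi_i)$ and $T_\tau=W+\tau^2\Xi W\Xi$. Define

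$$g_\xi(\tau)=\operatorname{tr}\big[Wf(\tau^2L\Xi W^{-1}\Xi L)\big]=\|\tau W\Xi T_\tau^{-1/2}\|_F^2.$$

The equality holds because $f(\tau^2L\Xi W^{-1}\Xi L)=\tau^2L\Xi T_\tau^{-1}\Xi L$, as in Lemma 4. Since $f\le1$, we also have

$$\|\tau W\Xi T_\tau^{-1/2}\|\le4\nu.\tag{13}$$

The *checkerboard* is the arrangement $\xi_i=\pm1$ in which neighbors have opposite signs. A *random arrangement* has independent, identically distributed $\xi_i\in[-1,1]$ with mean zero and variance $\sigma^2>0$. Put

$$\alpha_{\max}=(4\nu)^{2+\nu/2},\qquad\alpha_{\rm rand}=q_4\,q_2^{\nu/4-1}\sigma^{\nu/2}.$$

**Lemma 7.** *Let $\nu\le4$. Both $\max_\xi g_\xi(\delta)$ and the checkerboard value of $g_\xi(\delta)$ are $\simeq\alpha_{\max}M\varphi(\delta)$. For a random arrangement, $\mathbb Eg_\xi(\delta)\simeq\alpha_{\rm rand}M\varphi(\delta)$.*

*Proof.* Lemma 1 gives $g_\xi(\delta)\le(4\nu)^2\Phi(4\nu\delta)$ for every $\xi$. For the checkerboard, $\Xi L\Xi=4\nu I-L$, so the spectrum of $L$ is symmetric about $2\nu$ and

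$$g_\xi(\delta)=\sum_k(4\nu-\lambda_k)^2f\big(\delta^2(4\nu-\lambda_k)^2/\lambda_k^2\big).$$

Fix $0<b<4\nu$. Keeping only the terms with $\lambda_k\le4\nu-b$ gives

$$g_\xi(\delta)\ge b^2\Big[\Phi(b\delta)-\frac{Mb^2\delta^2}{(4\nu-b)^2}\Big].$$

Since $b$ can be arbitrarily close to $4\nu$, the first assertion follows.

For a random arrangement, put

$$N=(W+q_2\sigma^2\delta^2I)^{-1},\qquad D=\Xi W\Xi-q_2\sigma^2I,\qquad A=\delta W\Xi N^{1/2},$$

and $\Theta=N^{1/2}T_\delta N^{1/2}=I+\delta^2N^{1/2}DN^{1/2}$. Then $A\Theta^{-1}A^\top=\delta^2W\Xi T_\delta^{-1}\Xi W$. Hence $g_\xi(\delta)=\|A\Theta^{-1/2}\|_F^2$, and $\|A\Theta^{-1/2}\|\le4\nu$ by (13). Using $|1-\sqrt x|\le|1-x|$, we obtain

$$\Big|\sqrt{g_\xi(\delta)}-\|A\|_F\Big|\le\|A\Theta^{-1/2}(I-\Theta^{1/2})\|_F\le4\nu\delta^2\|N^{1/2}DN^{1/2}\|_F.\tag{14}$$

For fixed $\delta$, the norm of $N$ is bounded independently of $\ell$. Therefore, as $\ell\to\infty$,

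$$\mathbb E\|A\|_F^2=\sigma^2\delta^2\sum_j(L^4)_{jj}N_{jj}=\frac{q_4}{q_2}\Phi(\sqrt{q_2}\,\sigma\delta)+o(M),$$

which is $\simeq\alpha_{\rm rand}M\varphi(\delta)$.

It remains to show that the right-hand side of (14) has negligible mean square. The matrix $\mathbb ED$ is diagonal and supported on the boundary, so it contributes $o(M)$. The entries of $D-\mathbb ED$ on and above the diagonal are bounded and uncorrelated, and only $O(M)$ of them are not identically zero. Since $\|N^{1/2}e_je_k^\top N^{1/2}\|_F^2=N_{jj}N_{kk}$, they contribute at most $cM\delta^4\max_jN_{jj}^2$.

The normalized eigenvectors of $L$ can be taken as products of sines, with squared entries at most $2^\nu/M$. Hence

$$\delta^2N_{jj}\le2^\nu\delta^2\operatorname{tr}N/M\le c\,\Phi(\delta)/M.$$

The mean square is thus at most $c\,\Phi(\delta)^2/M+o(M)$, which is negligible. ∎

The next theorem shows that the agent dynamics enter through a single number,

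$$\beta=\big\langle H_0,(X'X'^*)^{\nu/4}H_0\big\rangle,$$

which is positive exactly when the family is nondegenerate.

**Theorem 4.** *Fix a nondegenerate smooth family, and consider followers $\Sigma(\delta\xi_i)$ on the grid of dimension $\nu\le4$. Then*

$$\max_{\xi\in[-1,1]^M}\mathcal E\simeq(4\nu)^{2+\nu/2}\,\beta\,M\varphi(\delta),$$

*and the checkerboard has the same asymptotic loss. For a random arrangement,*

$$\mathbb E\,\mathcal E\simeq q_4\,q_2^{\nu/4-1}\sigma^{\nu/2}\,\beta\,M\varphi(\delta).$$

*Proof.* By (10), it suffices to prove the assertions for $\mathcal E_0$. Let $\alpha$ stand for $\alpha_{\max}$ or $\alpha_{\rm rand}$. Put $\Psi=X'X'^*$, regarded as an operator on $\mathcal N$. Let $\mu$ be the spectral measure of $\Psi^{1/2}$ at $H_0$, so that $\beta=\int t^{\nu/2}d\mu(t)$.

*Upper bound.* By Lemma 5, the finite-dimensional spaces $\mathcal M_l=\mathcal Q\mathcal R_l\subset\mathcal N\cap\mathcal R_{l+1}$ contain $H_0$, increase with $l$, and have dense union in $\mathcal N$. Let $\Psi_l$ be the compression of $\Psi$ to $\mathcal M_l$, and let $\mu_l$ be the spectral measure of $\Psi_l^{1/2}$ at $H_0$. Extended by zero, the operators $\Psi_l$ are uniformly bounded and converge strongly to $\Psi$. Hence $\int t^{\nu/2}d\mu_l\to\beta$.

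Fix $l$ and $b>1$, and put $Y_i=(X_i-\delta\xi_iX')^*|_{\mathcal M_l}$. By the Cauchy–Schwarz inequality, the compression of $\Omega$ to $\mathcal M_l^M$ is at most $\Omega_1+\Omega_2$, where

$$\Omega_1=b^2\delta^2(L\Xi W^{-1}\Xi L)\otimes\Psi_l,\qquad\Omega_2=\frac{b^2}{b^2-1}L\mathbf Y^*W^{-1}\mathbf YL.$$

The operator $Y_i$ has the expansion (11) with the first term replaced by $(\Delta_i-\delta\xi_iU')^*$, which has norm $O(\delta^2)$. For small $\delta$, Lemma 6 therefore applies with $l+1$ in place of $l$, with $\eta=O(\delta^2)$, and with $O(\delta)$ in place of $\delta$. Since $f(ax)\le af(x)$ for $a\ge1$, it gives

$$\operatorname{tr}f(\Omega_2)\le c\big(\Phi(\delta^2)+M\delta^2\big),$$

where $c$ depends on $l$ and $b$.

By Lemma 1, $f(\Omega_1+\Omega_2)-f(\Omega_1)$ is positive semidefinite and has trace at most $\operatorname{tr}f(\Omega_2)$. Using (9), Lemma 1 and (7), and diagonalizing $\Psi_l$, we find

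$$\mathcal E_0\le\operatorname{tr}_0f(\Omega_1+\Omega_2)\le\int g_\xi(bt\delta)\,d\mu_l(t)+c\big(\Phi(\delta^2)+M\delta^2\big).$$

The last term is negligible, and $\mu_l$ has finite support. Take the maximum or the expectation and divide by $M\varphi(\delta)$. By Lemma 7, the iterated upper limit is at most $\alpha b^{\nu/2}\int t^{\nu/2}d\mu_l$. Letting $b\to1$ and $l\to\infty$ gives $\alpha\beta$.

*Lower bound.* Put $\hat{\mathbf X}=\delta\,\Xi\otimes X'$. By (12), with $\varepsilon^2=c\delta^3$ for a suitable $c$,

$$T\le\hat T:=W+\varepsilon^2I+\hat{\mathbf X}^*W\hat{\mathbf X}.$$

Hence (9) and the triangle inequality give $\sqrt{\mathcal E_0}\ge\sqrt{\mathcal E_1}-\sqrt{\mathcal E_2}$, where

$$\mathcal E_1=\sum_i\|\hat T^{-1/2}\hat{\mathbf X}^*(We_i\otimes H_0)\|^2,\qquad\mathcal E_2=\sum_i\|\hat T^{-1/2}(\mathbf X-\hat{\mathbf X})^*(We_i\otimes H_0)\|^2.$$

The sum $\mathcal E_2$ is the squared Hilbert–Schmidt norm of an operator with right factor $W$. Bounding this factor by its norm and using $\hat T\ge W+\varepsilon^2I$, we get

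$$\mathcal E_2\le c\delta^4\operatorname{tr}(W+\varepsilon^2I)^{-1}\le c\delta\,\Phi(\varepsilon).$$

By the polar decomposition of $X'$ and the spectral theorem,

$$\mathcal E_1=\int t^2\delta^2\operatorname{tr}\big[W\Xi(T_{t\delta}+\varepsilon^2I)^{-1}\Xi W\big]\,d\mu(t).$$

For every $\tau\ge0$,

$$T_\tau^{-1}-(T_\tau+\varepsilon^2I)^{-1}=T_\tau^{-1/2}f(\varepsilon^2T_\tau^{-1})T_\tau^{-1/2},$$

and $\operatorname{tr}f(\varepsilon^2T_\tau^{-1})\le\Phi(\varepsilon)$ because $T_\tau\ge W$. Together with (13), this yields

$$\mathcal E_1\ge\int g_\xi(t\delta)\,d\mu(t)-(4\nu)^2\|H_0\|^2\Phi(\varepsilon).$$

The quantity $\Phi(\varepsilon)$ is negligible and does not depend on $\xi$. Take the checkerboard or the expectation and divide by $M\varphi(\delta)$. Apply Fatou's lemma first in $\ell$ and then in $\delta$. By Lemma 7, the iterated lower limit is at least $\alpha\int t^{\nu/2}d\mu=\alpha\beta$. ∎

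## V. Example

This section evaluates Theorem 4 analytically and checks it against an exact solution. Take static leaders, with $S=0$ and $R=[1\ \ 0]^\top$, and integrator followers with unequal actuator gains:

$$\dot x_i=\frac{u_i}{1+\theta_i}+[1\ \ 0]d_i,\qquad y_i=\gamma x_i+[0\ \ 1]d_i,\qquad z_i=\begin{bmatrix}x_i\\u_i\end{bmatrix}.$$

Here $\theta_i=\delta\xi_i$, $0<\delta<1$ and $\gamma>0$. Assumption 2 holds with $\Pi_i=1$ and $\Gamma_i=0$. The Riccati gains are $F_i=G_i=-1$, and $J_{\rm loc}=\sum_iW_{ii}(1+\theta_i+1/\gamma)$.

### A. Asymptotic loss

We have

$$U_0=\frac{[1\ \ s]^\top}{s+1},\qquad H_0=\frac{[1\ \ {-1}]^\top}{s+1},\qquad U'=\frac{[0\ \ s]^\top}{s+1}-U_0\frac s{s+1}.$$

In the time domain, $\mathcal V_0$ consists of the square-integrable pairs $(x,\dot x)$ with $x(0)=0$, and $\mathcal N$ consists of the square-integrable pairs $(\dot\psi,\psi)$. If $U_0h=(x,\dot x)$, then $\langle X'h,(\dot\psi,\psi)\rangle=\int_0^\infty\dot x\psi\,dt$.

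Apply the unitary sine transform to $x$ and the unitary cosine transform to $\psi$. Both squared norms acquire the weight $1+\omega^2$, and the pairing acquires the weight $\omega$. Thus $X'$ is unitarily equivalent to multiplication by $\omega/(1+\omega^2)$. Since $H_0$ corresponds to $\psi=-e^{-t}$,

$$\beta=\frac2\pi\int_0^\infty\Big(\frac\omega{1+\omega^2}\Big)^{\nu/2}\frac{d\omega}{1+\omega^2}=\frac{\Gamma(\frac12+\frac\nu4)^2}{\pi\,\Gamma(1+\frac\nu2)},$$

where $\Gamma$ is now Euler's gamma function. In particular, the family is nondegenerate.

For chains, $\beta\approx0.539$. By Theorem 4, the leading terms of the worst-case and expected losses per follower are

$$\frac{16\sqrt2\,\Gamma(3/4)^2}{\pi^{3/2}}\sqrt\delta\approx6.10\sqrt\delta\qquad\text{and}\qquad\frac{35\beta}{\sqrt2\,6^{3/4}}\sqrt{\sigma\delta}\approx3.48\sqrt{\sigma\delta}.\tag{15}$$

### B. Exact loss on an alternating chain

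Let $\nu=1$, let $M$ be even, and let $\xi_i=(-1)^i$. Then $J_{\rm cen}=\operatorname{tr}P+\gamma^{-1}\operatorname{tr}W$, where $P>0$ solves

$$PBW^{-1}BP=W,\qquad B^{-1}=I+\delta\Xi.$$

Since $\operatorname{tr}(W\Xi)=0$, the loss is $\mathcal E=\operatorname{tr}W-\operatorname{tr}P$.

Put $\omega_k=k\pi/(M+1)$ for $k\le M/2$. The matrix $\Xi$ exchanges the eigenvectors of $W$ with eigenvalues $a_\pm=(2\pm2\cos\omega_k)^2$. On their span, the solution is

$$P=\frac{\sqrt{a_+a_-}\,\big[(1-\delta^2)W+B^{-1}WB^{-1}\big]}{\sqrt{4a_+a_-+\delta^2(a_+-a_-)^2}}.$$

Taking traces gives

$$\mathcal E=8\sum_{k=1}^{M/2}(1+\cos^2\omega_k)\left[1-\frac{\sin^2\omega_k}{\sqrt{\sin^4\omega_k+4\delta^2\cos^2\omega_k}}\right].$$

As $M\to\infty$ and then $\delta\to0$, the loss per follower is asymptotic to

$$\frac{16}\pi\sqrt{2\delta}\int_0^\infty\Big(1-\frac{x^2}{\sqrt{1+x^4}}\Big)dx.$$

The integral equals $\Gamma(3/4)^2/\sqrt\pi$, in agreement with (15).

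For illustration, take accurate sensors ($\gamma\to\infty$) and $\delta=0.01$, so that the actuator gains deviate by about $\pm1\%$. With two followers, the relative loss $\mathcal E/J_{\rm loc}$ is about $0.009\%$. On a long alternating chain, the leading term in (15) gives about $10\%$.

## VI. Conclusion

We have quantified the $H_2$ performance that nearly identical regular followers lose by not sharing their measurements. On connected undirected graphs of bounded degree, the loss is bounded by a constant times $\Phi(\delta)$, and the relative loss is $O(\sqrt\delta)$. Nondegenerate smooth one-parameter families attain the order $\Phi(\delta)$ on every such graph, and for them we have found the leading constants on grids of dimension at most four. These results concern the cost of [5], which penalizes only disagreements between neighbors. Directed graphs and costs with an additional absolute input penalty are not covered.
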